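# Beyond Pipage Rounding: A 10/7-Approximation for Weighted Completion Time on Unrelated Machines with Bounded Numbers of Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing the total weighted completion time on unrelated parallel machines when each machine may receive at most a given number of jobs. Ageev and Sviridenko obtained the factor 3/2 for this problem by pipage rounding. We give a deterministic 10/7-approximation algorithm. It violates no cardinality bound, and it allows lower bounds and machine-dependent weights as well. Its main component is a procedure that makes a fractional assignment quarter-integral at small cost while preserving all degrees. We also show that, under cardinality constraints, roundings with pairwise nonpositive correlation cannot improve on 3/2 machine by machine.

**Keywords:** approximation algorithm, pipage rounding, unrelated machines, weighted completion time, cardinality constraint

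## 1. Introduction

Independent rounding of a fractional assignment is easy to analyze, but it does not respect bounds on the number of jobs per machine. The pipage rounding of Ageev and Sviridenko (2004) respects them at no extra cost. In this way they extended to cardinality constraints the factor 3/2 that was then the best known for total weighted completion time on unrelated machines.

Starting with Bansal et al. (2021), the unconstrained problem has been approximated within factors below 3/2. The roundings responsible for this progress do not preserve the number of jobs on a machine, and to our knowledge 3/2 has remained the best factor for the constrained problem. Can a rounding preserve all degrees, as pipage rounding does, and still beat independent rounding by a constant factor? We show that it can.

**Theorem 1.** *There is a deterministic polynomial-time 10/7-approximation algorithm for minimizing the total weighted completion time on unrelated machines (without release dates), subject to given upper and lower bounds on the number of jobs on each machine. The weights may depend on the machines.*

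In Section 2 we describe the rounding for a general program on a bipartite graph. Its first phase makes all variables multiples of 1/4, and its second phase is pipage rounding. The factor 3/2 arises from variables close to zero, so pipage rounding does better on quarter-integral vectors. The difficulty is to reach such a vector without losing this gain.

In Section 3 we derive a family of linear lower bounds on the cost of a machine. In Section 4 we charge the loss of the first phase to these bounds. In Section 5 we review earlier work on the scheduling problem and prove Theorem 1.

In Section 6 we show why two natural approaches fail. Pairwise nonpositive correlation cannot give a guarantee below 3/2 on each machine. Moreover, for the wider class of objectives covered by the argument of Ageev and Sviridenko, the factor 3/2 is optimal unless $P=NP$.

## 2. Two-phase pipage rounding: A general description

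Let $G=(U,W;E)$ be a bipartite graph, possibly with parallel edges. Each vertex $v$ has a prescribed integer degree $R_v$. For each $e\in\delta(v)$ we are given integers $p_{ve}>0$ and $w_{ve}\ge0$. We regard $v$ as a machine that processes its selected edges, with these processing times and weights. When $v$ is fixed we omit it from the subscripts and restrict vectors to $\delta(v)$.

Put $\sigma_e=w_e/p_e$. It is optimal to process the selected edges in order of nonincreasing $\sigma_e$ (Smith, 1956). Hence the cost at $v$ of a binary vector $x$ is

$$F_v(x)=\sum_{e\in\delta(v)}w_ep_ex_e+\sum_{\{e,e'\}\subseteq\delta(v),\ e\ne e'}p_ep_{e'}\min\{\sigma_e,\sigma_{e'}\}\,x_ex_{e'} .$$

We use the same formula for fractional $x$. Let

$$\mathcal P=\Big\{x\in[0,1]^E:\ \sum_{e\in\delta(v)}x_e=R_v\ \text{ for all } v\Big\},$$

assume $\mathcal P\neq\emptyset$, and consider the program

$$\min\Big\{F(x)=\sum_vF_v(x):\ x\in\mathcal P\cap\{0,1\}^E\Big\}. \tag{1}$$

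Norms and inner products are those of $L^2(0,\infty)$. We write $\chi_s$ for the indicator of $(0,s)$ and $t_+$ for $\max\{t,0\}$. For a fixed vertex and a real vector $z$, set

$$\ell_z=\sum_ep_ez_e\chi_{\sigma_e},\qquad N(z)=\|\ell_z\|^2,\qquad Q(z)=\sum_ew_ep_ez_e .$$

Thus $\ell_z(s)$ is the load of the edges with ratio above $s$. This decomposition by thresholds is standard (see Bansal et al., 2021; Li, 2025). Since $\langle\chi_s,\chi_t\rangle=\min\{s,t\}$,

$$2F_v(x)=2Q(x)+N(x)-\sum_ew_ep_ex_e^2. \tag{2}$$

If $4x$ is integral and nonnegative, then $x_e^2\ge x_e/4$, and therefore

$$2F_v(x)\le\tfrac74Q(x)+N(x). \tag{3}$$

**Algorithm ROUND.** The input is a rational vector $x\in\mathcal P$. Both phases consist of *moves*. A move starts from a point $\xi\in[0,1]^E$ and a direction $z\ne0$ supported on the fractional components of $\xi$. Let $[-\varepsilon_1,\varepsilon_2]$ be the set of all $\varepsilon$ with $\xi+\varepsilon z\in[0,1]^E$. The move replaces $\xi$ by $\xi-\varepsilon_1z$ or by $\xi+\varepsilon_2z$.

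In the *randomized version*, these endpoints are chosen with probabilities $\varepsilon_2/(\varepsilon_1+\varepsilon_2)$ and $\varepsilon_1/(\varepsilon_1+\varepsilon_2)$, so that the mean is preserved. A deterministic rule is given in Section 4.

*Phase 1.* Let $y^0=\lfloor4x\rfloor$ componentwise, and start with $\xi=4x-y^0$. Throughout the phase, $y$ denotes $y^0+\xi$, and $S_v(\xi)$ denotes the set of edges $e\in\delta(v)$ with $0<\xi_e<1$. While $\xi$ is fractional, make a move in a direction $z$ that satisfies the following equations.

(a) For each $v$ with $S_v(\xi)\ne\emptyset$, we require $\sum_{e\in\delta(v)}z_e=0$.

(b) For each $v$ with $d=|S_v(\xi)|\ge4$, let $s_1\le\dots\le s_d$ be the ratios $\sigma_e$ of the edges of $S_v(\xi)$. We require

$$\langle\ell_z,\chi_{s_{3k}}\rangle=0,\qquad k=1,\dots,\lfloor d/3\rfloor .$$

*Phase 2.* Apply pipage rounding to $x'=y/4$. That is, while the current vector is fractional, find a cycle of fractional edges and make a move in the direction that alternates $+1$ and $-1$ along it.

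The randomized form of Phase 2 is due to Gandhi et al. (2006). The existence of the directions in Phase 1 follows from a counting argument in the style of Beck and Fiala (1981).

**Lemma 1.** *ROUND makes at most $2|E|$ moves and outputs a feasible solution to* (1). *Every $F_v$ is concave along each direction used in Phase 2.*

**Proof:** By (a), the sum of $\xi$ over $\delta(v)$ remains an integer, so $|S_v(\xi)|\ne1$. A vertex with $d\in\{2,3\}$ fractional edges contributes one equation. A vertex with $d\ge4$ contributes $1+\lfloor d/3\rfloor$ equations. In both cases this is at most $d/2$, so there are at most as many equations as fractional edges. The equations (a) are linearly dependent, because their sums over $U$ and over $W$ coincide. Hence a nonzero direction exists.

Each move makes another component integral. Phase 1 therefore ends after at most $|E|$ moves, with $x'\in\mathcal P$.

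In Phase 2 no vertex has exactly one fractional edge, so a cycle exists, and the moves preserve degrees. At a vertex $v$ of the cycle, two variables change in opposite directions. Their product has a nonnegative coefficient in $F_v$, which gives concavity. □

The directions can be taken to be integer vectors of polynomial encoding length. Each move then multiplies the common denominator of the current point by an integer of polynomial length, so all numbers remain of polynomial length.

## 3. Linear lower bounds

Fix a vertex $v$. A *profile* is a nonnegative, nonincreasing function on $(0,\infty)$ with finitely many values and bounded support. We strengthen the tangent inequality $N(x)\ge2\langle\ell_x,\tau\rangle-\|\tau\|^2$, for a profile $\tau$, by using integrality. A selected edge $e$ makes $\ell_x$ drop by $p_e$ at the point $\sigma_e$. If $\tau$ has no comparable drop nearby, then $\ell_x$ cannot be close to $\tau$.

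Let $0\le a\le s\le b\le\infty$ with $s<\infty$. Define $h=h(a,s,b)$ to be zero outside $(a,b)$, and on $(a,b)$ to be $\chi_s$ minus its mean over that interval. Means over unbounded intervals are taken to be zero. Put

$$r=r(a,s,b)=\|h\|^2=\frac{(s-a)(b-s)}{b-a},$$

where $r=s-a$ if $b=\infty$, and $r=0$ if $a=b$. The value $r$ does not decrease when $(a,b)$ is enlarged, and $r\le r(0,s,\infty)=s$.

For $a<s<b$, the product $\langle h,\psi\rangle$ equals $r$ times the difference between the means of $\psi$ over $(a,s)$ and over $(s,b)$. Consequently,

$$\langle h,\chi_s\rangle=r,\qquad \langle h,\psi\rangle\ge0\ \text{ for every profile }\psi. \tag{4}$$

For a profile $\tau$ and an edge $e\in\delta(v)$, define

$$D_e(\tau)=\max_{a,b}\ \frac{\big(p_e\,r(a,\sigma_e,b)-\langle h(a,\sigma_e,b),\tau\rangle\big)_+^2}{r(a,\sigma_e,b)} . \tag{5}$$

The maximum is over all $a<\sigma_e<b$ in the finite set $\{0,\infty\}\cup\{\sigma_{e'}:e'\in\delta(v)\}$. If $\sigma_e=0$, put $D_e(\tau)=0$. Note that $0\le D_e(\tau)\le w_ep_e$.

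**Lemma 2.** *For every profile $\tau$ and every $x\in\{0,1\}^{\delta(v)}$,*

$$\sum_eD_e(\tau)x_e\le\|\ell_x-\tau\|^2 .$$

**Proof:** Schedule the selected edges without idle time in order of nonincreasing ratio. Let $I_e=[\beta_e,\beta_e+p_e]$ be the processing interval of $e$, and set

$$\tau_e=\min\{p_e,(\tau-\beta_e)_+\}.$$

The function $\tau-\tau_e=\min\{\tau,\beta_e\}+(\tau-\beta_e-p_e)_+$ is a profile. By (4), for any $h$ and $r$ occurring in (5),

$$p_er-\langle h,\tau\rangle\le\langle h,p_e\chi_{\sigma_e}-\tau_e\rangle\le\sqrt r\,\|p_e\chi_{\sigma_e}-\tau_e\| .$$

Hence $D_e(\tau)\le\|p_e\chi_{\sigma_e}-\tau_e\|^2$.

Now fix $s>0$ different from all the ratios. The number $\tau_e(s)$ is the length of $I_e\cap[0,\tau(s)]$. If $\sigma_e>s$, then $I_e\subseteq[0,\ell_x(s)]$. If $\sigma_e<s$, then $I_e\subseteq[\ell_x(s),\infty)$. In either case $|p_e\chi_{\sigma_e}(s)-\tau_e(s)|$ is the length of the part of $I_e$ lying between $\tau(s)$ and $\ell_x(s)$.

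These parts do not overlap, so their lengths sum to at most $|\ell_x(s)-\tau(s)|$. The squares of the lengths therefore sum to at most $(\ell_x(s)-\tau(s))^2$. Integrating over $s$ completes the proof. □

Define $L_v(x,\tau)$, an affine function of $x$, by

$$\tfrac{20}7L_v(x,\tau)=\tfrac74Q(x)+\tfrac{31}{28}\Big(2\langle\ell_x,\tau\rangle-\|\tau\|^2+\sum_eD_e(\tau)x_e\Big). \tag{6}$$

**Corollary 1.** *$L_v(x,\tau)\le F_v(x)$ for every profile $\tau$ and every binary $x$.*

**Proof:** By Lemma 2, the expression in parentheses in (6) is at most $N(x)$. For binary $x$ we have $Q(x)\le N(x)$ and $2F_v(x)=Q(x)+N(x)$. Since $\frac74-\frac{10}7=\frac{10}7-\frac{31}{28}>0$,

$$\tfrac74Q(x)+\tfrac{31}{28}N(x)\le\tfrac{10}7\big(Q(x)+N(x)\big)=\tfrac{20}7F_v(x).\qquad\square$$

## 4. Performance guarantee of the rounding

For $x\in\mathcal P$, let $\tau_v^x$ be the profile $\frac{28}{31}\ell_x$ at the vertex $v$. In this section we prove the following.

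**Theorem 2.** *Let $x\in\mathcal P$ be rational. The randomized version of ROUND outputs a feasible solution $X$ with $\mathbb EX=x$ and*

$$\mathbb EF_v(X)\le\tfrac{10}7L_v(x,\tau_v^x)\quad\text{for every vertex } v .$$

*A feasible solution $\bar x$ with $F(\bar x)\le\frac{10}7\sum_vL_v(x,\tau^x_v)$ can be found deterministically in polynomial time.*

Fix $v$ and $\tau=\tau_v^x$. This profile is determined by the input and does not change during the rounding.

**The cost of a direction.** Given $S\subseteq\delta(v)$, number its edges $1,\dots,d$ so that their ratios satisfy $s_1\le\dots\le s_d$. Ties are broken by a fixed order on $\delta(v)$. Extend the sequence by $s_i=0$ for $i\le0$ and $s_i=\infty$ for $i>d$. For the edge $e$ in position $i$, put

$$m_e(S)=p_e^2\max\{r(s_{i-2},s_i,s_{i+1}),\ r(s_{i-1},s_i,s_{i+2})\}.$$

The properties of $r$ give two facts.

**Property 1.** *Deleting an edge other than $e$ from $S$ does not decrease $m_e(S)$.*

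**Property 2.** *If $|S|\le2$, then $m_e(S)=w_ep_e$ for each $e\in S$.*

**Lemma 3.** *If $z$ is supported on $S$ and satisfies the equations* (b) *for $S$, then*

$$N(z)\le2\sum_{e\in S}m_e(S)z_e^2 .$$

**Proof:** Consider the intervals $J_k=(s_{3k},s_{3k+3})$ for $k=0,\dots,\lfloor d/3\rfloor$. They cover $(0,\infty)$ up to finitely many points, and only the last is unbounded. By (b), $\ell_z$ has integral zero over each bounded one.

For an edge in position $i\notin\{3k+1,3k+2\}$, the function $\chi_{s_i}$ is constant on $J_k$. On the unbounded interval this constant is zero. It follows that on $J_k$

$$\ell_z=\sum_{i\in\{3k+1,\,3k+2\},\ i\le d}p_iz_i\,h(s_{3k},s_i,s_{3k+3}).$$

The pair $(3k,3k+3)$ equals $(i-1,i+2)$ or $(i-2,i+1)$, so the term with index $i$ has squared norm at most $m_i(S)z_i^2$. Apply $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$ and sum over $k$. □

**The cost of losing an edge.** The numbers $m_e(S)$ grow as other edges become integral. We pay for $m_e(S)$ once, when $e$ itself leaves $S$. For $0\le a\le b\le\infty$, let

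$$g(a,b)=\frac1{b-a}\Big(\int_a^b\tau\Big)^2,$$

with $g(a,b)=0$ if $a=b$ or $b=\infty$. Define

$$\Gamma(S)=\sum_{i\in\mathbb Z}g(s_i,s_{i+2}),\qquad t_e=\tfrac{31}{14}D_e(\tau).$$

Clearly $\Gamma(\emptyset)=0$. We have $g(a,b)\le\int_a^b\tau^2$, and the intervals $(s_i,s_{i+2})$ cover each point at most twice. Hence

$$\Gamma(S)\le2\|\tau\|^2. \tag{7}$$

**Lemma 4.** *Let $e\in S$ and $\Delta=\Gamma(S)-\Gamma(S\setminus\{e\})$. Then $(m_e(S)-t_e)_+\le\frac{31}{17}\Delta$.*

**Proof:** We use two facts about $g$. First, for $a<s<b$, expanding the squares gives

$$g(a,s)+g(s,b)-g(a,b)=\frac{\langle h(a,s,b),\tau\rangle^2}{r(a,s,b)} . \tag{8}$$

The left side is zero if $s=a$ or $s=b$.

The second fact is the quadrangle inequality familiar from one-dimensional quantization (Wu, 1991):

$$g(a,c)+g(b,c')-g(a,c')\ge g(b,c)\qquad(a\le b\le c\le c'\le\infty). \tag{9}$$

This is trivial if $c=\infty$. Otherwise, for $t>b$, let $\mu_a$ and $\mu_b$ be the means of $\tau$ over $(a,t)$ and $(b,t)$. Then $\mu_a\ge\mu_b\ge\tau(t)$. Except at the jumps of $\tau$,

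$$\frac{d}{dt}\big(g(b,t)-g(a,t)\big)=(\mu_a-\tau(t))^2-(\mu_b-\tau(t))^2\ge0 .$$

The function $g(b,t)-g(a,t)$ is continuous on $[b,\infty]$, so it is nondecreasing there. This proves (9).

Let $e$ have position $i$, and write $g_{j,k}=g(s_j,s_k)$. Then

$$\Delta=g_{i-2,i}+g_{i-1,i+1}+g_{i,i+2}-g_{i-2,i+1}-g_{i-1,i+2}.$$

Applying (9) to $s_{i-1},s_i,s_{i+1},s_{i+2}$, and then to $s_{i-2},s_{i-1},s_i,s_{i+1}$, we obtain

$$\Delta\ge g_{i-2,i}+g_{i,i+1}-g_{i-2,i+1},\qquad \Delta\ge g_{i-1,i}+g_{i,i+2}-g_{i-1,i+2}.$$

In particular $\Delta\ge0$ by (8), which settles the case $m_e(S)=0$.

Otherwise take the triple that attains the maximum in the definition of $m_e(S)$. For its $h$ and $r$, the last display and (8) give $\langle h,\tau\rangle/\sqrt r\le\sqrt\Delta$. By (5),

$$\sqrt{m_e(S)}=p_e\sqrt r\le\sqrt{D_e(\tau)}+\sqrt\Delta .$$

Since $\frac{14}{31}+\frac{17}{31}=1$, the Cauchy–Schwarz inequality yields $m_e(S)\le\frac{31}{14}D_e(\tau)+\frac{31}{17}\Delta$. □

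**The potential.** For $m,t\ge0$ and $u\in[0,1]$, let

$$H(m,t,u)=m\,u(1-u)+(t-m)_+u-\tfrac14(m-t)_+ .$$

Its derivative in $m$ is $-u^2$ for $m<t$ and $-(u-\frac12)^2$ for $m>t$. Thus $H$ is nonincreasing in $m$, and $H(m,t,u)\le H(0,t,u)=tu$. Recalling that $y=y^0+\xi$, define

$$\Psi_v(\xi,S)=7Q(y)+N(y)+2\sum_{e\in S}H(m_e(S),t_e,\xi_e)+\tfrac{31}{34}\Gamma(S).$$

When $e$ is deleted from $S$, the terms $H$ of the other edges do not increase, by Property 1. By Lemma 4, the last term decreases by at least $\frac12(m_e(S)-t_e)_+$. Therefore, for all $\xi\in[0,1]^E$ and $e\in S$,

$$\Psi_v(\xi,S)\ge\Psi_v(\xi,S\setminus\{e\})+2m_e(S)\,\xi_e(1-\xi_e). \tag{10}$$

Vertices with at most three fractional edges have no equations (b), so we treat them separately. Suppose that $\xi$ has an integral sum over $\delta(v)$. We define the *potential* $\Phi_v(\xi)$ in two cases.

*Case 1:* $|S_v(\xi)|\ge4$. Put $\Phi_v(\xi)=\Psi_v(\xi,S_v(\xi))$.

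*Case 2:* $|S_v(\xi)|\le3$. Consider the vectors in $[0,1]^{\delta(v)}$ that agree with $\xi$ outside $S_v(\xi)$ and have the same sum. They form a point, a segment or a triangle, with binary vertices. Let $Z$ be the unique random vertex of this simplex with mean $\xi$, and put

$$\Phi_v(\xi)=\mathbb E\big[7Q(y^0+Z)+N(y^0+Z)\big].$$

The simplex associated with any point of this simplex is one of its faces. Hence $\Phi_v$ is affine on the whole simplex.

**Lemma 5.** *$\Phi_v(\xi)\le\Psi_v(\xi,S)$ whenever $S_v(\xi)\subseteq S\subseteq\delta(v)$.*

**Proof:** By (10) we may assume $S=S_v(\xi)$. Equality holds if $|S|\ge4$ or $S=\emptyset$, so let $|S|\in\{2,3\}$.

Either $Z$ always has exactly one unit on $S$, or it always has exactly one zero there. In both cases its components have nonpositive pairwise covariances. The coefficients of $N$ are nonnegative, so with $c_e=w_ep_e\xi_e(1-\xi_e)$ we get

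$$\Phi_v(\xi)\le7Q(y)+N(y)+\sum_{e\in S}c_e=\Psi_v(\xi,\emptyset)+\sum_{e\in S}c_e .$$

Now delete the edges of $S$ one at a time, leaving until last the two edges $e',e''$ with the largest $c_e$. By (10) and Property 2,

$$\Psi_v(\xi,S)\ge\Psi_v(\xi,\emptyset)+2c_{e'}+2c_{e''}\ge\Psi_v(\xi,\emptyset)+\sum_{e\in S}c_e .\qquad\square$$

**Proof of Theorem 2:** We first show that a random move of Phase 1 does not increase any $\Phi_v$ in expectation. Let the move start at $\xi$ in direction $z$, and let $S=S_v(\xi)$.

If $|S|\le3$, then by (a) the move stays in a simplex on which $\Phi_v$ is affine. If $|S|\ge4$, then $\Psi_v(\xi+\varepsilon z,S)$ is a polynomial in $\varepsilon$ of degree at most two. Its coefficient of $\varepsilon^2$ is $N(z)-2\sum_{e\in S}m_e(S)z_e^2$, which is nonpositive by Lemma 3. This concave function equals $\Phi_v(\xi)$ at $\varepsilon=0$. By Lemma 5, it is at least $\Phi_v(\xi+\varepsilon z)$ at both endpoints. The claim follows.

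Initially $y=4x$ and $\xi_e\le4x_e$. By Lemma 5, the bound $H(m,t,u)\le tu$ and (7), the initial potential $\Phi_v^0$ satisfies

$$\begin{aligned}
\tfrac1{16}\Phi_v^0&\le\tfrac74Q(x)+N(x)+\tfrac12\sum_et_ex_e+\tfrac{31}{16\cdot17}\|\tau\|^2\\
&=\tfrac74Q(x)+\tfrac{31}{28}\sum_eD_e(\tau)x_e+\tfrac{576}{527}N(x).
\end{aligned}$$

Here we used $\tau=\frac{28}{31}\ell_x$. For the same reason,

$$\tfrac{31}{28}\big(2\langle\ell_x,\tau\rangle-\|\tau\|^2\big)=\tfrac{34}{31}N(x)=\tfrac{578}{527}N(x).$$

Comparison with (6) gives $\Phi_v^0/16\le\frac{20}7L_v(x,\tau)$.

At the end of Phase 1 we have $y=4x'$, and by (3),

$$\tfrac1{16}\Phi_v=\tfrac74Q(x')+N(x')\ge2F_v(x').$$

Hence $\mathbb EF_v(x')\le\frac{10}7L_v(x,\tau)$. By Lemma 1, Phase 2 does not increase the expectation of $F_v$. All moves preserve means, so $\mathbb EX=x$.

For the deterministic version, choose the endpoint with the smaller $\sum_v\Phi_v$ in Phase 1, and the endpoint with the smaller $F$ in Phase 2. These quantities are rational and computable in polynomial time. By the above, each is nonincreasing during its phase, and the same estimates apply after summing over $v$. □

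*Remark 1.* Let $Z$ be any random binary vector on $\delta(v)$ with mean $x$. Since $L_v$ is affine in its first argument, Corollary 1 gives $L_v(x,\tau_v^x)\le\mathbb EF_v(Z)$. Thus the randomized rounding is within 10/7, at every vertex simultaneously, of the best distribution with the given marginals at that vertex alone. In particular, the configuration LP for (1), which chooses such a distribution at each vertex, has integrality gap at most 10/7.

## 5. Unrelated machines with bounded numbers of jobs

An instance has $n$ jobs and $m$ machines. On machine $i$, job $j$ has a positive integer processing time $p_{ij}$ and a nonnegative rational weight $w_{ij}$. Machine $i$ must receive between $R_i^-$ and $R_i$ jobs, where $0\le R_i^-\le R_i\le n$. We seek a nonpreemptive schedule of minimum total weighted completion time, and we assume that a feasible schedule exists. The problem of Ageev and Sviridenko (2004, Section 6) is the case $R_i^-=0$, $w_{ij}=w_j$.

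Without cardinality constraints, the factor 3/2 is due to Skutella (2001) and Sethuraman and Squillante (1999). Bansal et al. (2021) reduced it by a small constant using strong negative correlation. That approach led to the factors 1.488 (Im and Shadloo, 2020), 1.45 (Im and Li, 2023), 1.398 (Harris, 2025) and, by a numerical analysis, 1.387 (Harris et al., 2026). For machine-independent weights, Li (2025) obtained $1.36+\varepsilon$ by iterative rounding, and Tong and Xu (2026) improved this to $1.3168+\varepsilon$. These algorithms do not enforce cardinality bounds, and we do not improve the best factors for the unconstrained problem.

Two other results are related. For uniform Smith ratios, Kalaitzis et al. (2017) obtain $(1+\sqrt2)/2+\varepsilon$ by a matching-based rounding. Saha and Srinivasan (2010) handle hard cardinality bounds for the makespan objective by a random walk in a polytope.

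**Reduction to (1).** Scale the weights to integers. Let $U$ be the set of machines, with degrees $R_i$. Let $W$ consist of the jobs, each of degree 1, and a slack vertex of degree $\sum_iR_i-n$. Join each machine $i$ to every job, and join it to the slack vertex by $R_i-R_i^-$ parallel edges.

At machine $i$, the edge $ij$ has data $p_{ij},w_{ij}$. All other vertex–edge pairs have processing time 1 and weight 0. The feasible solutions of (1) describe exactly the feasible assignments, with the same costs. It remains to approximate (1), whose optimum we denote by $F^*$.

**Proof of Theorem 1:** For rational $u\in\mathcal P$, put $L^u(x)=\sum_vL_v(x,\tau_v^u)$. By Theorem 2, we need a point $x\in\mathcal P$ for which $L^x(x)$ is essentially at most $F^*$. We find one by generating only the inequalities that the rounding needs, as in Carr et al. (2000).

We have $0\le D_e\le w_ep_e$, and $\tau^u_v$ is bounded by the load function of the all-ones vector. So the coefficients of $L^u$ are bounded in absolute value by a number of polynomial length that does not depend on $u$. Round each coefficient, including the constant term, down to a multiple of $1/(20(|E|+1))$. The resulting functions $\tilde L^u$ form a finite family, each has polynomial encoding length, and

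$$L^u-\tfrac1{20}\le\tilde L^u\le L^u\quad\text{on }[0,1]^E .$$

For an integer $T$, let

$$\mathcal P_T=\{x\in\mathcal P:\ \tilde L^u(x)\le T\text{ for all rational }u\in\mathcal P\}.$$

By Corollary 1, $\mathcal P_T$ contains an optimal solution to (1) whenever $T\ge F^*$.

Call a rational point $x$ *acceptable for $T$* if $x\in\mathcal P$ and $\tilde L^x(x)\le T$. Every rational point of $\mathcal P_T$ is acceptable. Acceptability can be tested in polynomial time, and a failed test supplies an inequality of $\mathcal P_T$ that $x$ violates.

Given a separation oracle for a polytope whose inequalities have polynomial encoding length, the ellipsoid method finds a point of the polytope or declares it empty in polynomial time (Grötschel et al., 1988, Section 6.4). Run it on $\mathcal P_T$ with our test as the oracle, and stop as soon as an acceptable point appears. Until then, all answers are correct separations. Hence we either obtain an acceptable point or learn that $T<F^*$.

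Binary search on $T$, between $-1$ and $F(1,\dots,1)$, gives an integer $T\le F^*$ and a point $x$ acceptable for it. Theorem 2 converts $x$ into a feasible solution $\bar x$ with

$$F(\bar x)\le\tfrac{10}7L^x(x)\le\tfrac{10}7\big(F^*+\tfrac1{20}\big).$$

Thus $7F(\bar x)\le10F^*+\frac12$. Both $F(\bar x)$ and $F^*$ are integers, so $F(\bar x)\le\frac{10}7F^*$. □

## 6. Limits of negative correlation and of convexity

The schemes based on strong negative correlation preserve marginals, keep all pairs of edges at a machine nonpositively correlated, and make selected pairs strictly negatively correlated. Their cost is then bounded machine by machine. Under cardinality constraints, the first two requirements can rule out any gain.

**Proposition 1.** *For every $k\ge2$ there are an instance of* (1), *a vertex $v$ and a point $x\in\mathcal P$ with the following properties. The point $x$ is an average of feasible solutions with $F_v=1$. Every random feasible solution $X$ with mean $x$ and pairwise nonpositive covariances on $\delta(v)$ has $\mathbb EF_v(X)=\frac32-\frac1{2k}$.*

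**Proof:** Take a machine $v$ of degree $k$ and machines $v_1,\dots,v_k$ of degree 1. For each $i$, take two jobs $j_i,j_i'$ of degree 1, each adjacent to $v$ and $v_i$. All processing times are 1. The jobs $j_i$ have weight 1 at $v$, and all other weights are 0.

Let $X_i$ and $X_i'$ indicate that $j_i$ and $j_i'$, respectively, are assigned to $v$. Feasibility is equivalent to $X_i+X_i'=1$ for all $i$. Let $x$ be the average of the $k$ solutions in which exactly one $X_i$ equals 1.

For $i\ne l$ we have $\operatorname{Cov}(X_i,X_l)=-\operatorname{Cov}(X_i,X_l')$. If both covariances are nonpositive, then both vanish. Hence $\mathbb EF_v(X)=1+\binom k2/k^2$. □

By Remark 1, ROUND has expected cost at most 10/7 at $v$ in this example. For $k\ge8$ it must therefore create positive correlations.

Next, replace the functions $p_e\chi_{\sigma_e}$ by arbitrary nonnegative vectors $u_e$, so that a selected set $C\subseteq\delta(v)$ costs

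$$\tfrac12\Big\|\sum_{e\in C}u_e\Big\|^2+\tfrac12\sum_{e\in C}\|u_e\|^2. \tag{11}$$

The argument of Ageev and Sviridenko uses only that the Gram matrix at each vertex is positive semidefinite and has nonnegative entries. It therefore gives the factor $3/2$, up to the accuracy of solving a convex program, for all such costs. A known hardness result shows that this is optimal.

**Proposition 2.** *With costs of the form* (11) *and binary vectors $u_e$ of unrestricted dimension, it is NP-hard to approximate* (1) *within any constant factor below* 3/2.

**Proof:** In a congestion game, each player selects one of her listed sets of resources. A resource used by $q$ players contributes $q\lambda(q)$ to the social cost. Suppose that $\lambda$ is positive and nondecreasing and that $q\lambda(q)$ is convex. Paccagnan and Gairing (2021, Theorem 1) prove that the minimum social cost is then NP-hard to approximate within any factor below

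$$\sup_{q\in\mathbb N}\frac{\mathbb E[\Pi_q\lambda(\Pi_q)]}{q\lambda(q)},$$

where $\Pi_q$ is Poisson with mean $q$. For $\lambda(q)=(q+1)/2$, this is $\sup_{q\ge1}(q+2)/(q+1)=3/2$.

Create a vertex of degree 1 and zero cost for each player, and a vertex $v$ whose degree is the number of players. For each set listed by a player, add an edge from her vertex to $v$, and let $u_e$ at $v$ be the incidence vector of the set. A resource used $q$ times contributes $q(q+1)/2$ to (11). The objective is therefore exactly the social cost. □

Thus, unless $P=NP$, any improvement on 3/2 has to use more than convexity and nonnegativity. Our proof uses that the ratios $\sigma_e$ lie on a line, where one equation for every third edge confines the interaction to pairs (Lemma 3).
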